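\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\opt}{{\rm Regret}^*}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\title{Satisficing in Hierarchical Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with more actions than it can try must generalize across them, and it must also settle for one that is good enough. Russo and Van Roy proposed a model that demands both: a shared reward function plus random effects for infinitely many actions. We characterize its Bayes-optimal discounted regret up to logarithmic factors. The result allows an arbitrary prior on the shared function, any fixed number of nested levels of bounded symmetric log-concave effects, and Gaussian noise of any variance. We show that each level can be removed in exchange for an explicit search cost and an explicit linear change in the price of measuring the level above. This gives closed-form regret for nested random effects, where the hardest level alone sets the exponent, and for the example of Russo and Van Roy at every prior variance. It also gives the worst-case regret of the linear mixed model. With $d$ features, uniform effects, no noise and effective horizon $T$, that regret is of order $d^{3/4}\sqrt T$, although the two components separately cost only $d$ and $\sqrt T$.
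\end{abstract}

\section{Introduction}

Herbert Simon, who introduced the idea of satisficing, also argued that hierarchy is what makes search through an enormous space feasible \cite{simon}. Bandit theory has mostly treated these ideas separately. Work on infinitely many arms takes the arms to be independent, and work on hierarchical priors assumes there is time to learn about each arm. A small example shows what happens when the ideas meet.

\begin{example}[campaigns and advertisements]\label{ex:nested}
There are infinitely many campaigns, each with infinitely many advertisements. An advertisement earns the sum of a campaign effect and its own effect. The effects are independent and uniform on $[0,1]$, and only the sum is observed. Drawing a new campaign at each trial finds an $\epsilon$-optimal advertisement after about $\epsilon^{-2}$ trials. Estimating just one campaign effect to within $\epsilon$ by averaging takes as long. But the \emph{best} of $1/s$ advertisements locates a campaign effect to within about $s$, and only a fraction $s$ of campaigns deserve that resolution. About $\epsilon^{-1}$ trials therefore suffice, up to logarithms.
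\end{example}

Here the search for a satisfactory advertisement is also the instrument that measures a campaign. Unlike averaging, this instrument has economies of scale: doubling its accuracy only doubles its cost. That matters further when campaigns share structure.

\begin{example}[the linear mixed model of \cite{rvr}]\label{ex:rvr}
Each feature vector $x\in\{0,1\}^d$ is shared by infinitely many advertisements. An advertisement earns $\langle x,\theta\rangle$ plus its own independent uniform effect on $[0,1]$, where $\theta\sim N(0,\sigma_0^2I)$. There is no observation noise.
\end{example}

Russo and Van Roy \cite{rvr} used Example \ref{ex:rvr} to motivate satisficing beyond independent arms. They studied it by simulation and left its analysis open. We show that at effective horizon $T$ its optimal regret is, up to logarithmic factors,
\begin{equation}\label{eq:rvr}
\sqrt T+\min\Big\{Td\sigma_0,\;\; d^2\sigma_0+d^{3/2}+(d/\sigma_0)^{3/5}\,T^{1/5}\Big\}
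\end{equation}
for all $d$, $T$ and $\sigma_0$. This is one case of a theorem that covers every prior on the shared component.

\subsection{Our Contributions.}

We describe a bandit by the \emph{price}, in regret, of one Gaussian measurement of a given accuracy. Theorem \ref{thm:main} shows that a hierarchy of random effects acts on a learning problem in only two ways. Each level adds a search cost, and each level applies a linear transformation to the price. Both are explicit in the quantiles of the effects, and neither depends on the prior of the shared component. The upper and lower bounds hold prior by prior.

The theorem has several consequences. If an effect at level $h$ is within $\epsilon$ of its best value with probability of order $\epsilon^{\beta_h}$, the regret exponent is set by $\max_h\beta_h$. Ignoring the hierarchy would give $\sum_h\beta_h$. There is a transition at $\max_h\beta_h=2$, where the economies of scale disappear. For linear models we obtain \eqref{eq:rvr} and the worst-case dependence on dimension, noise and horizon. We also bound regret through the rate-distortion function of \cite{rvr}, which for uniform effects enters by its fourth root.

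\subsection{Alternative approaches.}

For independent arms with tail exponent $\beta\ge1$, regret of order $T^{\beta/(1+\beta)}$ is known up to logarithms \cite{berry,wang}. Those analyses rely on independence. So do the optimality of Gittins indices \cite{gittins} and the recent competitive bound for Thompson sampling \cite{sv}. Random-effect, mixed-effect and deep hierarchical priors are treated in \cite{zhu,aouali,hong}, with upper bounds that grow with the number of arms. The effects could instead be regarded as misspecification of a linear model, but the resulting guarantees are linear in the horizon \cite{lsw}. We know of no earlier matching bounds for Examples \ref{ex:nested} or \ref{ex:rvr}.

Our proof simulates each of two experiments by the other, in the manner of Le Cam. That a sharp edge speeds up location estimation is classical \cite{ih}. Rejection sampling has been used to convert non-Gaussian location data into Gaussian data \cite{lbp}, and oracles priced by their accuracy appear in query complexity \cite{bb}. In our setting the effects are hidden, they are sampled adaptively, and the agent does not know the cost of a sample. The simulations must preserve that cost in both directions.

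\section{Problem Formulation.}

Let $\Xc$ be a countable set of features, and let $f:\Xc\to\mathbb R$ be a random function with an arbitrary prior. Each feature is the root of a tree of depth $L\ge1$ in which every node other than a leaf has countably infinitely many children. The leaves form level $1$ and are the actions. The features form level $L+1$.

Each node at a level $h\le L$ carries a \emph{shortfall} drawn from a distribution $\nu_h$, independently of $f$ and of the other shortfalls. We assume that $\nu_h$ has support $[0,2m_h]$ and a log-concave density symmetric about $m_h$. Examples are the uniform, triangular and symmetrically truncated Gaussian laws, and ${\rm Beta}(\beta,\beta)$ for $\beta\ge1$.

The \emph{value} of a node below $x$ is $f(x)$ minus the shortfalls on the path from $x$ down to and including that node. Write $f_h$ for the value function on level $h+1$, so that $f_L=f$. Almost surely every $f_h$ has supremum $R^*=\sup f$. The \emph{gap} $\Delta(v)$ of a node $v$ is $R^*$ minus its value.

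In period $t$ the agent selects a leaf $A_t$ and observes the reward $f_0(A_t)+\sigma W_t$, where $\sigma\ge0$ and the $W_t$ are independent standard normals. It knows the tree, the prior of $f$, the $\nu_h$ and $\sigma$. For a discount factor $\alpha\in[0,1)$, put $T=1/(1-\alpha)$ and
\[
\opt=\inf_\psi\,\E^\psi\Big[\sum_{t=0}^\infty\alpha^t\Delta(A_t)\Big],
\]
where the infimum is over all randomized adaptive policies.

\subsection*{Additional Notation.}

When a level $h$ is understood, define its dyadic quantiles $t_k$ and their spacings $r_k$ by
\[
\nu_h([0,t_k])=2^{-k},\qquad r_k=t_k-t_{k+1}\qquad(k\ge1).
\]
Thus $t_1=m_h$, and we set $t_0=2m_h$. The distribution function is log-concave, and the density is nondecreasing on $[0,m_h]$. These two facts give the first pair of inequalities in
\begin{equation}\label{eq:quant}
r_k/2\le r_{k+1}\le r_k,\qquad t_{k+1}\ge t_k/2 .
\end{equation}
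The last follows from $t_{k+1}=\sum_{i>k}r_i\ge r_k$. Let $\tau$ be the smallest value of $r_1$ over all levels, and set
\[
H=\sup f-\inf f+2\sum_h m_h,\qquad B=\E[H],\qquad \ell=1+\log\frac{T(B+\sigma)}{\tau}.
\]
Every gap is at most $H$, and we assume $B<\infty$. We write $u\vee v=\max\{u,v\}$, and $C$ denotes a universal constant that may change between appearances.

\section{Prices of Information.}

\subsection{Priced Problems.}

Consider the following problem on the nodes of level $h+1$. A \emph{strategy} takes a sequence of adaptively chosen \emph{readings}. A reading of node $v$ at noise $s\in(0,B+\sigma]$ returns $f_h(v)+sZ$, where $Z$ is a fresh standard normal, and costs $P(s,\Delta(v))$. The strategy eventually stops, selects a node $\hat v$, and pays $T\Delta(\hat v)$. It does not observe its costs. Let $V(f_h,P)$ be the infimum of its expected total cost.

At the leaves, a reading is an average of repeated plays. The natural price is
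\[
P_0(s,\Delta)=\Delta\,(1+\sigma^2/s^2).
\]
If $\sigma=0$, we also allow exact readings of leaves, with $s=0$ and price $\Delta$.

\subsection{How a Level Changes the Price.}

For $h=1,\dots,L$, using the quantiles of $\nu_h$, define
\begin{align}
c(s)&=\Big(\sum_{k\ge1}2^{-k}\min\{1,s^2/r_k^2\}\Big)^{-1},\nonumber\\
P_h(s,\Delta)&=c(s)\sum_{k\ge1}2^{-k}\,P_{h-1}(r_k\vee s,\;\Delta+t_k),\label{eq:price}\\
\Sc_h&=\min_{k\ge1}\Big\{Tt_k+\sum_{1\le i<k}2^{k-i}P_{h-1}(r_i,t_i)\Big\}.\label{eq:search}
\end{align}
The best of $2^k$ children has a shortfall near $t_k$ that fluctuates by about $r_k$. So $c(s)$ is roughly the number of children needed to locate their parent to within $s$. In \eqref{eq:price}, a child near the quantile $2^{-k}$ is examined only to resolution $r_k\vee s$. The quantity $\Sc_h$ is the cost of finding a child with shortfall about $t_k$ and settling for it, with the aspiration level $t_k$ chosen optimally.

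\begin{example}[uniform effects without noise]\label{ex:unif}
Here $t_k=2^{-k}$ and $r_k=2^{-k-1}$. Up to constants, $c(s)$ is $1+1/s$, the price $P_1(s,\Delta)$ is $(1+\Delta)(1+1/s)$, and $\Sc_1$ is $\sqrt T$.
\end{example}

We will use the probability weights
\[
\omega_k(s)=c(s)\,2^{-k}s^2/(r_k\vee s)^2 .
\]

\begin{lemma}\label{lem:price}
Each price has the form $P_h(s,\Delta)=a_h(s)+\Delta b_h(s)$, with $b_h\ge1$ and $0\le a_h\le Bb_h$. For $h\ge1$, also $b_h\ge c$. In the variable $s$, $P_h$ is nonincreasing and $s^2P_h$ is nondecreasing. In particular,
\begin{equation}\label{eq:scale}
P_h(s,\kappa\Delta)\ge\kappa\min\{1,w^2/s^2\}\,P_h(w,\Delta)\qquad(0\le\kappa\le1,\ w>0).
\end{equation}
\end{lemma}
\begin{proof}
The function $c$ is nonincreasing and at least one. Induction gives all the claims except the monotonicity of $s^2P_h$, with the stronger bound $a_h\le(m_1+\dots+m_h)b_h$. For the remaining claim, write
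\begin{equation}\label{eq:G}
s^2P_h(s,\Delta)=\sum_k\omega_k(s)G_k(s),\qquad G_k(s)=(r_k\vee s)^2P_{h-1}(r_k\vee s,\Delta+t_k).
\end{equation}
By induction, $G_k(s)$ is nondecreasing in $s$ and nonincreasing in $k$. For $s<s'$, the ratio $\omega_k(s')/\omega_k(s)$ is nonincreasing in $k$. Increasing $s$ therefore moves weight toward smaller $k$, and the sum cannot decrease.
\end{proof}

We call $b_h(s)$ the \emph{duration} of a reading. A strategy is \emph{short} if its total duration never exceeds $T$. A short strategy takes at most $T$ readings.

\begin{lemma}\label{lem:short}
Suppose a strategy has realized cost $\mathcal C$, and $\mathcal G$ is an event with $\Prob(\mathcal G^c\mid f)\le\delta$. Then some short strategy has expected cost at most $2\E[\mathcal C\mathbf 1_{\mathcal G}]+3\delta BT$.
\end{lemma}
\begin{proof}
Interrupt the strategy when it requests a reading that would take its total duration above $T$. Select one of the requested nodes, including the last, with probability proportional to the duration $b^{(j)}$ of its request. Averaged over this draw, the selection costs $T\sum_jb^{(j)}\Delta_j/\sum_jb^{(j)}\le\mathcal C$. The new total is thus at most $2\mathcal C$ on average over the draw. It is also always at most $T(B+2H)$. Use the first bound on $\mathcal G$ and the second on $\mathcal G^c$.
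\end{proof}

\section{A General Regret Characterization.}

\begin{thm}\label{thm:main}
For every prior on $f$, all $\nu_1,\dots,\nu_L$ as above, every $\sigma\ge0$ and every $\alpha\in[0,1)$,
\[
(C\ell^{5})^{-L}\;\le\;\frac{\opt}{V(f,P_L)+\sum_{h=1}^L\Sc_h}\;\le\;(C\ell^{11})^{L}.
\]
\end{thm}

The denominator contains no random effects. What remains is a problem on the features alone, with independent Gaussian noise. If there is a single feature, then $V(f,P_L)=0$ and the theorem is a closed formula. We have not optimized the powers of $\ell$.

The theorem follows by removing one level at a time. That step is proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:peel}
For $h=1,\dots,L$,
\[
(C\ell^5)^{-1}\big(V(f_h,P_h)+\Sc_h\big)\le V(f_{h-1},P_{h-1})\le C\ell^{11}\big(V(f_h,P_h)+\Sc_h\big).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:peel}, it suffices to show that $\opt\le V(f_0,P_0)\le3\,\opt$. A policy can reproduce a reading at noise $s$ by averaging at most $1+\sigma^2/s^2$ plays and adding independent noise. It can then play the selected leaf forever. This gives the first inequality.

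For the second, we use the geometric random time of \cite{rvr}. Draw $\zeta$ independently with $\Prob(\zeta=t)=(1-\alpha)\alpha^t$. Given a policy, read $A_0,\dots,A_{\zeta-1}$ at noise $\sigma$ and select $A_\zeta$. In expectation, the readings cost at most twice the policy's regret, and the selection costs exactly that regret.
\end{proof}

\section{Application to Nested Random Effects.}

In this section and the next, $\approx$ and $\lesssim$ hide factors polylogarithmic in $T$, $d$, $B+\sigma$ and $1/s$, with constants that may depend on $L$ and the $\nu_h$. Say that the model is \emph{regular} if $\sigma\le1$, $\E[\sup f-\inf f]\le1$, and each $\nu_h([0,t])$ is within constant factors of $t^{\beta_h}$ for small $t$. Log-concavity forces $\beta_h\ge1$. Put
\[
\beta=\max_h\beta_h,\qquad\gamma=\min\{\beta,2\}.
\]

\begin{thm}\label{thm:power}
In a regular model, for $s\le B+\sigma$,
\[
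P_L(s,\Delta)\approx(1+\Delta)s^{-\gamma}+\Delta\sigma^2/s^2
\qquad\text{and}\qquad
\sum_h\Sc_h\approx T^{\beta/(1+\beta)}.
\]
\end{thm}
\begin{proof}
At level $h$, the quantile $t_k$ is of order $2^{-k/\beta_h}$. So is $r_k$, because $t_k-t_{k+j}\le jr_k$ and $t_{k+j}\le t_k/2$ for a suitable constant $j$. Hence $\sum_k2^{-k}(r_k\vee s)^{-q}\approx s^{-(q-\beta_h)^+}$, and $c(s)\approx s^{-\min\{\beta_h,2\}}$. The map $\Tc u(s)=c(s)\sum_k2^{-k}u(r_k\vee s)$ therefore satisfies
\[
\Tc[s^{-q}]\approx s^{-\max\{q,\,\min\{\beta_h,2\}\}}\qquad(0\le q\le2).
\]
Let $\gamma_0=0$ and $\gamma_h=\min\{2,\max_{j\le h}\beta_j\}$. Since $b_h=\Tc b_{h-1}$, induction gives $b_h\approx s^{-\gamma_h}+\sigma^2s^{-2}$. Next,
\[
a_h=\Tc a_{h-1}+c(s)\sum_k2^{-k}t_k\,b_{h-1}(r_k\vee s).
\]
The last term is at least $c(s)t_1/2$. It is $\lesssim\Tc[s^{-\gamma_{h-1}}+s^{-1}]$, because $t_k$ is of order $r_k$. Thus $a_h\approx s^{-\gamma_h}$.

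Finally, $t_i\le P_{h-1}(r_i,t_i)\lesssim r_i^{-\max\{1,\gamma_{h-1}\}}$. For $k\ge2$, the sum in \eqref{eq:search} is therefore at least of order $t_k^{-\beta_h}$, and at most $t_k^{-\beta}$ up to powers of $k$. Minimizing over $k$ gives $T^{\beta_h/(1+\beta_h)}\lesssim\Sc_h\lesssim T^{\beta/(1+\beta)}$.
\end{proof}

With a single feature, $\opt\approx T^{\beta/(1+\beta)}$. For $L$ uniform levels this is $\sqrt T$ at every fixed depth. An agent that uses only one leaf in each top-level branch faces independent arms with exponent $L$, and so incurs $T^{L/(L+1)}$.

When $\sigma=1$, a reading at noise $n^{-1/2}$ is a block of $n$ plays in the ordinary bandit with means $f$. For bounded gaps, the hierarchy adds a surcharge of $n^{\gamma/2}$ to that block. If $\beta<2$, the surcharge favors a few precise readings over many rough ones. If $\beta\ge2$, every observation has a cost of order one, however good the feature and whatever $\sigma\le1$. Learning $f$ is then a pure exploration problem with a fixed cost per sample.

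\section{Application to the Linear Mixed Model.}

Now let $\Xc\subset\mathbb R^d$ be finite and $f(x)=\langle x,\theta\rangle$. Write $P=P_L$.

\subsection{Binary Features With a Gaussian Prior.}

\begin{thm}\label{thm:cube}
Let $\Xc=\{0,1\}^d$ and $\theta\sim N(0,\sigma_0^2I)$. For any hierarchy and any noise level,
\[
V(f,P)\approx\sup_{0<\epsilon\le\sigma_0}\;\frac{d\epsilon}{\sigma_0}\,\min\big\{T\epsilon,\;P(\epsilon\sqrt n,\,n\epsilon)\big\},
\qquad\text{where } n=\Big\lceil\frac{d\epsilon}{\sigma_0}\Big\rceil .
\]
In particular, the optimal regret in Example \ref{ex:rvr} is given by \eqref{eq:rvr}.
\end{thm}

We first prove a lower bound at a single scale.

\begin{lemma}\label{lem:gauss}
If $\Xc=\{0,1\}^n$ and $\theta\sim N(0,\epsilon^2I)$, every strategy has expected cost at least $\Phi(n)/C$, where $\Phi(n)=n\min\{T\epsilon,P(\epsilon\sqrt n,n\epsilon)\}$.
\end{lemma}
\begin{proof}
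The posterior is $N(\mu,\Sigma)$ with $\Sigma\preceq\epsilon^2I$. A reading of $x$ at noise $s$ reduces the trace of $\Sigma$ by
\[
\frac{\|\Sigma x\|^2}{x^\top\Sigma x+s^2}\le\epsilon^2\min\{1,n\epsilon^2/s^2\}.
\]
Let $Q$ be the running sum of these minima. Follow the strategy until it stops or requests a reading that would take $Q$ above $n/8$. At that time, $\E\|\mu\|^2=\E[n\epsilon^2-{\rm Trace}\,\Sigma]\le n\epsilon^2/8$. By Doob's inequality, $\|\mu\|^2\le n\epsilon^2/4$ throughout with probability at least $1/2$.

On this event, at each step at most $n/4$ coordinates have $|\mu_j|>\epsilon$ and at most $n/4$ have $\Sigma_{jj}<\epsilon^2/2$. Since $\Delta(x)=\sum_j(\theta_j^+-x_j\theta_j)$, every $x$ then has posterior mean gap at least $n\epsilon/C$. Costs are affine in the gap, so each gap may be replaced by its posterior mean when the node is chosen. If the strategy stops, it pays at least $Tn\epsilon/C$. Otherwise, by \eqref{eq:scale}, its readings cost at least $(n/8)P(\epsilon\sqrt n,n\epsilon)/C$.
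\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Write $u=d\epsilon/\sigma_0$, so that $n=\lceil u\rceil$.

\emph{Lower bound.} The law $N(0,\sigma_0^2)$ is a mixture in which $N(0,\epsilon^2)$ has weight $\epsilon/\sigma_0$. Reveal which coordinates come from this component, and the values of all the others. The number $N$ of hidden coordinates is binomial with mean $u$. The second moment method gives $\Prob(N\ge n/4)\ge\min\{1,u\}/8$. On that event, \eqref{eq:scale} gives $\Phi(N)\ge\Phi(n)/16$. Now apply Lemma \ref{lem:gauss}.

\emph{Upper bound.} Let $\lambda=C(\ell+\log d)$. Use stages $\epsilon=\sigma_0,\sigma_0/2,\dots$, and stop before the first stage with $P(\epsilon\sqrt n,n\epsilon)>T\epsilon$. Since $P\ge\tau/2$, there are at most $C\ell$ stages. Maintain a set $U$ of undecided coordinates, which initially contains all of them.

In a stage with $U$ nonempty, take $|U|$ columns of a Hadamard matrix of order $q\in[|U|,2|U|)$. For each row, read the indicator of its positive entries and the indicator of its negative entries, with the decided coordinates held fixed. Use noise $\epsilon\sqrt q/\lambda$. Differencing and inverting estimates each $\theta_j$, $j\in U$, with standard deviation $\sqrt2\epsilon/\lambda$. Decide coordinate $j$ by the sign of its estimate if that estimate exceeds $\epsilon/2$ in magnitude. By Lemma \ref{lem:short}, we may assume all errors are at most $\epsilon/2$, provided we pay an extra $3\delta BT$ with $\delta\le C\ell d\,e^{-\lambda^2/16}$. If any stage is run, this is below $\tau$, while the supremum is at least $\tau/2$.

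All decisions are then correct. At the start of any stage after the first, $U$ lies within the $N'$ coordinates with $|\theta_j|\le2\epsilon$. Here $N'$ is binomial with mean at most $2u$. By \eqref{eq:scale}, the stage costs at most
\[
2q\,P(\epsilon\sqrt q/\lambda,2q\epsilon)\le C\lambda^2\,n\max\{1,N'/n\}^2\,P(\epsilon\sqrt n,n\epsilon),
\]
and it costs nothing if $N'=0$. Its expected cost is therefore at most $C\lambda^2uP(\epsilon\sqrt n,n\epsilon)$. The same holds for the first stage, where $n=d$ and expected gaps are at most $d\sigma_0$. When we stop before stage $\epsilon$, the undecided coordinates cost at most $CTu\epsilon$ in expectation. By the stopping rule, each of these terms is $\lesssim$ the supremum.

\emph{Example \ref{ex:rvr}.} By Example \ref{ex:unif}, $P(\epsilon\sqrt n,n\epsilon)$ is of order $(n\epsilon+\sqrt n)+1/(\epsilon\sqrt n)$. We may maximize separately for the two summands. The first gives $\min\{Td\sigma_0,d^2\sigma_0+d^{3/2}\}$. With $A=d/\sigma_0$, the second gives, up to a constant,
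\[
\sup_{\epsilon\le\sigma_0}\min\big\{TA\epsilon^2,\sqrt{A/\epsilon},A\big\}=\min\big\{Td\sigma_0,\;A^{3/5}T^{1/5},\;A\big\}.
\]
If $A<A^{3/5}T^{1/5}$, both quantities are at most $\sqrt T$, which is the order of $\Sc_1$. Theorem \ref{thm:main} now gives \eqref{eq:rvr}.
\end{proof}

\subsection{Worst-Case Regret.}

We use a sparse form of the Kiefer--Wolfowitz theorem; see \cite[Section 4]{lsw}.

\begin{fact}\label{fact:design}
Every finite set spanning $\mathbb R^d$ carries a distribution $\pi$ with at most $Cd\log(2d)$ support points such that $x^\top G^{-1}x\le2d$ for all $x$ in the set, where $G=\sum_z\pi(z)zz^\top$.
\end{fact}

\begin{thm}\label{thm:minimax}
Fix $\sigma$ and the $\nu_h$ of a regular model. The supremum of $\opt$ over finite $\Xc\subset\mathbb R^d$ and priors with $\E[\sup f-\inf f]\le1$ is
\[
\approx\;\min\Big\{T,\;\;T^{\beta/(1+\beta)}+\sigma d\sqrt T+\big(d^{1+\gamma/2}\,T^{\gamma}\big)^{1/(1+\gamma)}\Big\}.
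\]
\end{thm}
\begin{proof}
Put $F(\epsilon)=d^{1+\gamma/2}\epsilon^{-\gamma}+\sigma^2d^2/\epsilon$ for $\epsilon\le1$. Lemma \ref{lem:gauss}, with $n=d$ and standard deviation $\epsilon/d$, and Theorem \ref{thm:power} give a prior with $V(f,P)\gtrsim\min\{T\epsilon,F(\epsilon)\}$.

For the upper bound, use phased elimination as in \cite{lsw}, with accuracies $\epsilon=1,1/2,\dots,\epsilon_0$. In each phase, apply Fact \ref{fact:design} to the surviving features within their span. Read each support point once at noise $\epsilon/(\lambda\sqrt d)$, where $\lambda=C(\ell+\log d)$. By Cauchy--Schwarz, $\pi$-weighted least squares has uniform error at most $\sqrt{2d}$ times the largest reading error. With probability at least $1-1/T$, this is at most $\epsilon/4$ in every phase. Discard features estimated to be more than $\epsilon/2$ below the best. The survivors have gap at most $\epsilon$, so each phase costs $\lesssim F(\epsilon)$. Lemma \ref{lem:short} gives $V(f,P)\lesssim T\epsilon_0+F(\epsilon_0)$.

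Also $V(f,P)\le T$. Optimize the accuracy in both bounds and apply Theorems \ref{thm:main} and \ref{thm:power}.
\end{proof}

The first two summands are the familiar costs of infinitely many arms and of a linear bandit. The third measures their interaction. For uniform effects it is $d^{3/4}\sqrt T$, and it dominates when $\sigma<d^{-1/4}$. For $\beta\ge2$ it is $(dT)^{2/3}$.

\subsection{Connections With Rate Distortion Theory.}

Following \cite{rvr}, let $\Rc(D)$ be the infimum of $I(\tilde X;\theta)$ over random features $\tilde X$ with $\E[\Delta(\tilde X)]\le D$.

\begin{thm}
In a regular linear model with $\sigma=0$, for every $D\ge0$,
\[
\opt\lesssim T^{\beta/(1+\beta)}+TD+d+\big(d\,\Rc(D)^{\gamma/2}\,T^\gamma\big)^{1/(1+\gamma)}.
\]
\end{thm}
\begin{proof}
Fix a feasible $\tilde X$ and $s\le1$. Take $\pi$ from Fact \ref{fact:design}, and read each $z$ exactly $\lceil2d\pi(z)\rceil$ times at noise $s$. The expected cost is $\lesssim ds^{-\gamma}$. Call the data $Y$ and the least squares fit $\hat f$. Each error $\xi(x)=\hat f(x)-f(x)$ is centered Gaussian with variance at most $s^2$, and $\xi$ is independent of $(\theta,\tilde X)$.

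Select $\hat X$ by sampling from the posterior of $\tilde X$. Then $(\hat X,Y)$ and $(\tilde X,Y)$ have the same law, so
\[
\E[f(\tilde X)-f(\hat X)]=\E[\xi(\hat X)]\le s\sqrt{2I(\hat X;\xi)}.
\]
The inequality is the bound of Russo and Zou \cite{rz} for a data-dependent choice among centered $s$-sub-Gaussian variables. Data processing gives $I(\hat X;\xi)\le I(\hat X;Y)=I(\tilde X;Y)\le I(\tilde X;\theta)$. Hence $V(f,P)\lesssim ds^{-\gamma}+TD+Ts\sqrt{\Rc(D)}$. Optimize over $s\le1$; if the optimizer is below $1/T$, the claim is trivial.
\end{proof}

For uniform effects the last term is $\sqrt{dT}\,\Rc(D)^{1/4}$, compared with $\sqrt{dT\Rc(D)}$ for the noisy linear bandit in \cite{rvr}. The prior used for the lower bound in Theorem \ref{thm:minimax} has $\Rc(0)\le d\log2$, so the exponent $1/4$ cannot be reduced.

\section{Proof That a Level Can Be Removed.}\label{sec:proofs}

Fix $h$. Write $g=f_h$, $P=P_{h-1}$, $P'=P_h$, $V=V(f_{h-1},P)$, $V'=V(g,P')$, $\Sc=\Sc_h$ and $\nu=\nu_h$. We call the nodes of level $h+1$ \emph{parents}. A child of $x$ with shortfall $\eta$ has value $g(x)-\eta$ and gap $\Delta(x)+\eta$. The first child that a strategy reads or selects has expected shortfall $t_1$. Hence $V\ge t_1\ge\tau$, and \eqref{eq:search} gives $\Sc\ge\tau$.

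Let $\lambda=\lceil C_0\ell\rceil$, where $C_0$ is a large universal constant. Call an event \emph{negligible} if its probability given $(f,g)$ is at most $(T\lambda)^Ce^{-\lambda/C}$, with $C$ independent of $C_0$. For large $C_0$, discarding such an event in Lemma \ref{lem:short} costs at most an additive $\tau$, which we can absorb.

\subsection{Proof of the Upper Bound: Theorem \ref{thm:peel}.}

We build Gaussian readings of a parent from searches among its children. The search is successive elimination \cite{edmm}. For $1\le k\le\lambda$, a \emph{race} of order $k$ at $x$ proceeds as follows.
\begin{enumerate}
\item Take $\lambda2^k$ unused children of $x$.
\item For $i=1,\dots,k-1$, read every survivor at noise $r_i/\lambda$. Discard those whose reading is more than $r_i/2$ below the highest reading of the round.
\item Return the first survivor.
\end{enumerate}
Only differences of readings are used, so the course of a race does not depend on $g(x)$.

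\begin{lemma}\label{lem:race}
There is an event, determined by the shortfalls and reading errors and with negligible complement, on which the returned shortfall $\eta$ satisfies $\eta\le2t_k$ and $|\eta-t_k|\le\lambda r_k$. The expected cost incurred on this event is at most
\[
4\lambda^3\sum_{i<k}2^{k-i}P(r_i,\Delta(x)+t_i).
\]
\end{lemma}
\begin{proof}
Require that all errors in round $i$ are at most $r_i/4$, that some shortfall is at most $t_k$, and that all shortfalls lie in $[t_{k+\lambda},\,2t_1-t_{k+\lambda}]$. Each requirement fails with negligible probability. The best child then survives, and each survivor of round $i$ has shortfall at most $t_k+r_i\le t_i$. The bounds on $\eta$ follow from \eqref{eq:quant}.

A child read in round $i$ has shortfall at most $t_{i-1}\le2t_i$. The expected number of such children is $\lambda2^{k-i+1}$. By \eqref{eq:scale}, each of their readings costs at most $2\lambda^2P(r_i,\Delta(x)+t_i)$.
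\end{proof}

\begin{lemma}\label{lem:read}
Suppose $s\le B+\sigma$ and $b_h(s)\le T$. There is a routine using only unused children of $x$ whose output can be coupled to equal an $N(g(x),s^2)$ variable outside a negligible event. The expected cost incurred outside this event is at most $C\lambda^{11}P'(s,\Delta(x))$.
\end{lemma}
\begin{proof}
\textbf{Step 1: A bounded unbiased estimate.}
Let $k$ maximize $\omega_k=\omega_k(s)$. Since $\omega_i\le c(s)2^{-i}\le T2^{-i}$, the first $\lceil\log_22T\rceil$ indices carry at least half the weight. Hence $\omega_k\ge1/\lambda$ and $2^k\le T\lambda$. Also $r_i>s$ for all $i<k$, since otherwise $\omega_{k-1}=2\omega_k$. Put $r=r_k\vee s$, so that
\begin{equation}\label{eq:count}
2^kr^2/s^2=c(s)/\omega_k\le\lambda c(s).
\end{equation}

Run a race of order $k$ and read the returned child at noise $r$. Outside a negligible event, the result is within $2\lambda r$ of $g(x)-t_k$. A \emph{probe} averages $\lceil\lambda^3r^2/s^2\rceil$ independent repetitions. Apply Hoeffding's inequality conditionally on none of them failing. It shows that, outside a negligible event, the error of the probe lies in a fixed interval of length $s$.

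Neither this event nor the error depends on $g(x)$. The conditional mean of the error is therefore a known constant, which we subtract. So, up to a negligible event, a probe can be coupled with an \emph{ideal probe} that has mean $g(x)$ and lies within $s$ of $g(x)$. By Lemma \ref{lem:race} and \eqref{eq:count}, the expected cost outside that event is at most
\[
C\lambda^6\,\frac{2^kr^2}{s^2}\sum_{i\le k}2^{-i}P(r_i\vee s,\Delta(x)+t_i)\le C\lambda^7P'(s,\Delta(x)).
\]

\textbf{Step 2: Making the error Gaussian.}
We use rejection sampling with a Poisson estimator, a device from exact simulation \cite{bprf}. Take one ideal probe $y_0$, and repeat the following until a proposal is accepted. Propose $y$ uniformly from $[y_0-\lambda s,y_0+\lambda s]$. Draw $N\sim{\rm Poisson}(\lambda^2)$. For each $j\le N$, take two new ideal probes $y_j,y_j'$ and set
\[
u_j=\frac12+\frac{(y-y_j)(y-y_j')}{2s^2}.
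\]
We have $u_j\ge0$ because $|y_j-y_j'|\le2s$. We have $u_j\le\lambda^2$ because both factors are at most $(\lambda+2)s$ in magnitude. Accept $y$ with probability $\prod_{j\le N}(1-u_j/\lambda^2)$. Given $y$, the probability of acceptance is
\[
\exp(-\E[u_1\mid y])=\exp\Big(-\frac12-\frac{(y-g(x))^2}{2s^2}\Big).
\]
The accepted proposal thus has law $N(g(x),s^2)$ conditioned on an interval containing $g(x)\pm(\lambda-1)s$. The excluded mass is negligible. Each proposal is accepted with probability at least $1/(2\lambda)$. Outside a negligible event there are at most $\lambda^2$ proposals, each with $N\le2\lambda^2$. We abort otherwise, so at most $C\lambda^4$ probes are used.
\end{proof}

By Lemma \ref{lem:short}, there is a short strategy for $(g,P')$ with expected cost at most $2V'+\tau$. Answer its requests using Lemma \ref{lem:read}. There are at most $T$ of them, so outside a negligible event the run agrees with one that receives true Gaussian readings. The expected reading cost incurred on this agreement event is at most $C\lambda^{11}(V'+\tau)$. Let $\hat x$ be the selected parent.

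It remains to select a child of $\hat x$. Let $J_k$ denote the sum in \eqref{eq:search}. It is increasing in $k$, with $J_1=0$. Take the largest $k$ with $J_k\le Tt_k$. Every index $j\le k$ has $Tt_j\ge Tt_k$, and every index $j>k$ has $J_j>Tt_{k+1}\ge Tt_k/2$. Hence $Tt_k\le2\Sc$. Moreover,
\[
2^k-2\le\sum_{i<k}2^{k-i}b_{h-1}(r_i)\le J_k/t_k\le T .
\]
Run a race of order $k$ at $\hat x$ and select the child it returns. By Lemma \ref{lem:race}, outside a negligible event the race costs at most $4\lambda^3(Tt_k+T\Delta(\hat x))$ in expectation, and the selection costs at most $T(\Delta(\hat x)+2t_k)$. Lemma \ref{lem:short} now gives $V\le C\lambda^{11}(V'+\Sc)$.\qed

\subsection{Proof of the Lower Bound: Theorem \ref{thm:peel}.}

Fix a short strategy on the children with expected cost $v\le3V$. We show that $\Sc\le C\lambda^2v$ and $V'\le C\lambda^5v$.

\medskip\noindent\textbf{Step 1: A change of measure.}
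This step adapts the standard argument of \cite{lr}. Condition on $g$, and fix one child of a parent with gap $\Delta$. Let $\Prob_z$ be the law of the run when this child has shortfall $z$, and let $K(z)$ be the expected cost of reading it under $\Prob_z$. Let $\rho=\sum_js_j^{-2}$ be the total precision of its readings. For $z>0$, any positive $w\ge|y-z|$, and any event $E$ determined by the strategy's record, we claim that
\begin{equation}\label{eq:change}
\Prob_y(E)\le2\Prob_z(E)+\frac{3K(z)}{P(w,\Delta+z)},\qquad
\Prob_y(\rho\ge w^{-2})\le\frac{5K(z)}{P(w,\Delta+z)}.
\end{equation}

Put $Q=\sum_j\min\{1,w^2/s_j^2\}$. By \eqref{eq:scale}, $K(z)\ge P(w,\Delta+z)\E_z[Q]$. Stop the record when the strategy first requests a reading of this child with $s_j<w$. By the chain rule, the Kullback--Leibler divergence of the stopped record under $\Prob_z$ from that under $\Prob_y$ is at most $\E_z[Q]/2$.

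Let $E'$ be the union of $E$ and the event that such a request is made. The stopped record determines $E'$, so this divergence bounds $(\sqrt{\Prob_y(E')}-\sqrt{\Prob_z(E')})^2$. Hence
\[
\Prob_y(E)\le2\Prob_z(E')+\E_z[Q]\le2\Prob_z(E)+3\E_z[Q].
\]
This proves the first inequality. The second follows because $\rho\ge w^{-2}$ implies $Q\ge1$.

\medskip\noindent\textbf{Step 2: The search cost is unavoidable.}
Let $\hat\eta$ be the shortfall of the selected child. At most $T+1$ children are read or selected, so $\Prob(\hat\eta\le t_\lambda)\le(T+1)2^{-\lambda}\le1/4$. Let $k\in[0,\lambda)$ be the largest index with $\Prob(\hat\eta\le t_k)\ge1/2$. Then $v\ge Tt_{k+1}/2$. With $k'=\max\{1,k-4\}$, it follows that $Tt_{k'}\le64v$.

Fix $1\le i<k'$. For $y\in[t_\lambda,t_k]$ and $z\in[t_{i+1},t_i]$, we have $|y-z|\le\lambda r_i$ and $z\ge t_i/2$. By \eqref{eq:change} and \eqref{eq:scale}, each child satisfies
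\[
\Prob_y(\text{selected})\le2\Prob_z(\text{selected})+6\lambda^2K(z)/P(r_i,t_i).
\]
Integrate $y$ and $z$ over these intervals against $\nu$, sum over all children, and average over $g$. This gives
\[
\tfrac14\,2^{-i-1}\le2^{-k}\big(2+6\lambda^2v_i/P(r_i,t_i)\big),
\]
where $v_i$ is the expected cost of reading children with shortfall in $[t_{i+1},t_i]$. Since $i\le k-5$, we obtain $2^{k'-i}P(r_i,t_i)\le6\lambda^2v_i$. Summing over $i$ shows that $\Sc\le(64+6\lambda^2)v$.

\medskip\noindent\textbf{Step 3: Simulating the children.}
Call the interval $[t_{k+1},t_k]$ and its reflection about $t_1$ the two \emph{cells} of depth $k$. Each has mass $2^{-k-1}$ and length $r_k$. For a cell $j$, let $I_j$ be its union with its two neighbors. The next lemma, proved in Appendix \ref{app:mix}, nearly represents $\nu$ as a Gaussian mixture in which narrow components are rare.

\begin{lemma}\label{lem:mix}
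There are two laws for $(\eta,J,M,S)$, within total variation distance $Ce^{-\lambda}$, with the following properties. Under the first, $\eta=M+SZ$, where $S>0$ and $Z$ is a standard normal independent of $(J,M,S)$. Under the second, $\eta\sim\nu$, $\eta\in I_J$, and every cell $j$ of depth $k$ satisfies
\begin{equation}\label{eq:label}
\Prob(J=j,\,S\le w)\le C2^{-k}\min\{1,\lambda^2w^2/r_k^2\}\qquad(0<w\le\infty).
\end{equation}
\end{lemma}

Using only readings of parents, we can run the given strategy on children whose shortfalls have the first law. When it first reads a child of $x$, draw that child's label $(J,M,S)$. Its readings are equivalent to successive increments, of lengths $s_j^{-2}$, of
\[
Y(\rho)=\rho\,(g(x)-SZ)+W(\rho),
\]
where $W$ is a Brownian motion. An exact reading corresponds to $\rho=\infty$. If $X$ is a Brownian motion with drift $g(x)$, comparing means and covariances shows that $Y$ has the same law as
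\[
\rho\mapsto(1+S^2\rho)\,X\big(\rho/(1+S^2\rho)\big).
\]
It therefore suffices to generate a separate $X$ for each child, up to time $\min\{\rho,S^{-2}\}$.

Generate $X$ on demand in consecutive blocks of lengths $w^{-2}$, where $w=(B+\sigma)2^{-n}$ for $n=0,1,\dots$. The block with parameter $w$ is obtained from one reading of $x$ at noise $w$ and an independent Brownian bridge. It costs $P'(w,\Delta(x))$. It is needed only if $\rho\ge(2w)^{-2}$ and, unless it is the first block, $S\le2w$. At the end, select the parent of the selected child.

The cost of this simulation depends only on $g$, the labels and the strategy's choices. At most $T$ children are read. Outside a negligible event, we may therefore couple the run with one under the second law. Outside a further negligible event, every child read has a label of depth at most $\lambda$ with $S\ge\tau4^{-\lambda}$. This follows from \eqref{eq:label} and $r_k\ge\tau2^{-k}$. Only $C\lambda$ values of $w$ then occur. Under the second law the children have their true distribution, so the selection costs at most $v$ in expectation.

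\medskip\noindent\textbf{Step 4: Charging the simulation to the strategy.}
Work under the second law. Fix $g$, a child and a block parameter $w$. Put
\[
p_i=P(r_i\vee w,\Delta+t_i),\qquad\omega_i=\omega_i(w),\qquad q_j=\sup_{y\in I_j}\Prob_y\big(\rho\ge(2w)^{-2}\big).
\]
Given the child's shortfall, its label is independent of the run. By \eqref{eq:label} and \eqref{eq:price}, the expected cost of the block, on labels of depth at most $\lambda$, is at most
\begin{equation}\label{eq:block}
C\lambda^2\sum_j\omega_{k(j)}\,q_j\sum_{i\ge1}2^{-i}p_i .
\end{equation}
Here $j$ ranges over cells of depth $k(j)\le\lambda$. The bound also covers the first block, because there $w\ge r_1$.

Let $j$ have depth $k$. For $i\le k$, let $j_i$ be the cell of depth $i$ on the same side of the median. If $y\in I_j$ and $z\in j_i$, then \eqref{eq:quant} gives $|y-z|\le(k+3)r_i$ and $z\ge t_i/2$. Apply the second inequality in \eqref{eq:change} at scale $4\lambda(r_i\vee w)$, and then \eqref{eq:scale}. This gives $q_jp_i\le160\lambda^2K(z)$. Integrating over $j_i$,
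\begin{equation}\label{eq:charge}
q_j\,2^{-i}p_i\le320\lambda^2\int_{j_i}K\,d\nu\qquad(i\le k).
\end{equation}
Since $\sum_j\omega_{k(j)}\le2$, the terms with $i\le k(j)$ contribute at most $640\lambda^2\int K\,d\nu$ to the double sum in \eqref{eq:block}.

For $i>k$, the inequality $G_i(w)\le G_k(w)$ from \eqref{eq:G} is equivalent to $\omega_k2^{-i}p_i\le\omega_i2^{-k}p_k$. The remaining terms therefore contribute at most $\sum_jq_j2^{-k(j)}p_{k(j)}$. By \eqref{eq:charge} with $i=k(j)$, this is at most $320\lambda^2\int K\,d\nu$.

So \eqref{eq:block} is at most $C\lambda^4\int K\,d\nu$, and $\int K\,d\nu$ is what the original strategy expects to spend reading this child. Sum over the $C\lambda$ values of $w$ and over all children, and average over $g$. Lemma \ref{lem:short} gives $V'\le C\lambda^5v$, which completes the proof.\qed

\section{Closing Remarks}

Up to logarithmic factors, a hierarchy of random effects amounts to a search cost and a new price of information. Since neither depends on the shared model, any upper or lower bound for that model under priced Gaussian readings carries over to its hierarchical version.

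The result has limits. The logarithmic factor compounds with depth, so it says little about very deep trees. The distributions of the effects are assumed known. Symmetry is used because a sharp edge among the \emph{worst} children would offer a second way to measure a parent. For general priors the value $V(f,P_L)$ is itself a sequential problem, which we have evaluated only for linear models. Finally, our policy is not satisficing Thompson sampling. Whether that algorithm attains these rates with a natural target remains open.

\appendix
\section{Proof of Lemma \ref{lem:mix}.}\label{app:mix}

Let $p$ and $F$ be the density and distribution function of $\nu$. Log-concavity of $F$ gives $0\le p'/p\le p/F$ almost everywhere below the median. On $[t_{k+2},t_1]$ it also gives $p/F\le(\log2)/r_{k+2}\le3/r_k$. By symmetry, $\log p$ is $(3/r_k)$-Lipschitz on $I_j$ for every cell $j$ of depth $k$. Since $I_j$ has length at most $4r_k$, we also have $p\le C2^{-k}/r_k$ there.

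For each cell endpoint $z$, let $w_z$ be the length of the shorter adjacent cell, and set $\Psi_z(t)=(1+e^{-\lambda(t-z)/w_z})^{-1}$. For a cell $j=[z,z']$ of depth $k$, put $\chi_j=\Psi_z(1-\Psi_{z'})$. This function is log-concave, its logarithm is $(2\lambda/r_k)$-Lipschitz, and it is at most $e^{-\lambda}$ at the endpoints of $I_j$. In the interior of $j$, the sum $\sum_i\chi_i\mathbf 1_{I_i}$ has three terms and is within $2e^{-\lambda}$ of
\[
(1-\Psi_z)+\Psi_z(1-\Psi_{z'})+\Psi_{z'}=1+(1-\Psi_z)\Psi_{z'}\in[1,\,1+e^{-\lambda}].
\]

Let $\Lambda=3\lambda/r_k$. Define $\psi_j=p\chi_j$ on $I_j$, and extend it continuously to $\mathbb R$ with tails that decay exponentially at rate $\Lambda$. The tails have mass at most $Ce^{-\lambda}2^{-k}$. The function $\log\psi_j$ is concave and $\Lambda$-Lipschitz, so $\psi_j''\le\Lambda^2\psi_j$ in the sense of measures. Hence $\kappa_j=\psi_j-\Lambda^{-2}\psi_j''$ is a nonnegative measure with the same mass as $\psi_j$. The Laplace density $(\Lambda/2)e^{-\Lambda|t|}$ is the Green's function of $1-\Lambda^{-2}\partial_t^2$, so $\psi_j$ is its convolution with $\kappa_j$. That density is the law of $SZ$ when $S^2$ is exponential with mean $2/\Lambda^2$.

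For the first law, draw $J=j$ with probability proportional to $\int\psi_j$. Given $J$, draw $M$ from the normalized $\kappa_J$ and, independently, $S$ as above. Set $\eta=M+SZ$. Since $\int\psi_j\le C2^{-k}$ and $\Prob(S\le w\mid J=j)\le\Lambda^2w^2/2$, this law satisfies \eqref{eq:label}.

For the second law, draw $\eta\sim\nu$, and then $J=j$ with probability proportional to $\chi_j(\eta)\mathbf 1_{I_j}(\eta)$. Draw $(M,S)$ from its conditional distribution given $(\eta,J)$ under the first law. By the estimates above, the second law has density at most $1+Ce^{-\lambda}$ with respect to the first. This gives both the total variation bound and \eqref{eq:label}.\qed

\end{document}
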